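# Recovery of Localization Errors without Rigidity: A Sharp Threshold on the Number of Inter-Agent Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inter-agent distances or bearings can expose wrong position estimates even when no agent is trusted. The known guarantees, due to Khan and Hwang, concern a linearized model and assume infinitesimal rigidity. We show that rigidity is unnecessary, and we determine how many measurements are needed. For $n$ agents the threshold is $\rho n$, where $\rho=d(d+2)/(2d+1)$ for distances in $\mathbb R^d$, $\rho=8/5$ for planar bearings, and $\rho=4/3$ for spatial bearings. With $(\rho-\varepsilon)n$ measurements, the linearized model identifies only $O(\log n)$ worst-case errors. With $(\rho+\varepsilon)n$ suitably chosen measurements, the exact nonlinear model identifies errors of any magnitude at a small constant fraction of the agents, in every generic configuration. If the positions are drawn independently from a density with bounded support, then with high probability the measurements can be chosen so that convex $l_2/l_1$ minimization solves the linearized problem. Finally, for distances, generic configurations and any $\alpha<1/2$, there are graphs that identify $\alpha n$ errors with $\Omega(n)$ fewer edges than rigidity requires.

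**Index Terms:** compressive sensing, expander graphs, fault identification, rigidity theory, sensor networks

## I. INTRODUCTION

Vehicles operating as a team can often measure distances or bearings to one another. When faults or spoofing corrupt some of their position estimates, these measurements offer a way to find and repair the corrupted values. Each measurement costs power and bandwidth, so it matters how many are needed.

Khan and Hwang [1] posed this task as block-sparse recovery, with the rigidity matrix as the measurement matrix. They proved that $l_2/l_0$ minimization recovers fewer than $(n-\tilde s)/2$ errors, where $\tilde s$ is $1$ or the largest number of collinear agents, depending on the model. They also gave geometric criteria for $l_2/l_q$ minimization. These results treat the linearized model and assume that the rigidity matrix has maximal rank. Later work developed distributed solvers [2], [3], and recovery by reconstructing the swarm's shape and aligning it with anchors [4].

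Rigidity theory also studies networks that become rigid or localizable once a *known* set of agents is pinned [5], [6], and shows that good expanders of large enough degree are rigid [7]. To our knowledge, the number of measurements needed to correct errors at *unknown* agents has not been determined.

In this paper, we remove the rigidity assumption and find the number $\rho$ of measurements per agent at which linearly many errors become recoverable.

| Measurements | Per agent, for rigidity | Threshold $\rho$ |
|---|---|---|
| Distances or bearings in $\mathbb R^2$ | $2$ | $8/5$ |
| Distances in $\mathbb R^3$ | $3$ | $15/7$ |
| Bearings in $\mathbb R^3$ | $3/2$ | $4/3$ |

At any fixed density below $\rho$, the linearized model recovers only $O(\log n)$ errors (Theorem 1). At any fixed density above $\rho$, suitable graphs recover a constant fraction (Theorem 3). This holds in the exact model for generic positions, and by convex optimization in the linearized model for random positions with a density of bounded support. The fraction is small, and the graphs are designed with no restriction on sensing range.

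For distances and generic positions, we also give a sufficient condition that applies to arbitrary graphs (Theorem 2). We then show that flexible networks can approach the fraction $1/2$ of [1], without linearization (Theorem 4).

Several ideas come from coding theory and compressive sensing: local decoding on expanders [8], $l_1$ restricted isometry from expansion [9], Tanner-type constructions over the reals [10], [11], and distance amplification [12]. Those results do not apply directly, because our matrix entries are dictated by the positions and our degrees must be as small as possible.

Section II describes the model, and Section III the optimization problems. Section IV proves the conditions for recoverability. Section V gives algorithms for distance measurements on the graphs of Theorem 3, one for bounded errors with noise and one for unbounded errors without noise.

*Notation:* The blocks of $v$ are $v[i]$, and $|\cdot|$ is the Euclidean norm. We write $\|v\|_{2,q}=(\sum_i|v[i]|^q)^{1/q}$ and abbreviate $\|v\|=\|v\|_{2,1}$. The number of non-zero blocks is $\|v\|_{2,0}$, and the largest block norm is $\|v\|_{2,\infty}$. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. For a vertex set $S$, $N(S)$ is its set of neighbors outside $S$, $m(S)$ counts the edges inside $S$, and $\iota(S)$ counts the edges meeting $S$. The symbols $c,C$ denote positive constants independent of $n$.

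## II. PROBLEM FORMULATION

### A. Sensor Network Model

The network is a simple graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ agents and $m$ edges. The agents occupy distinct positions $p[i]\in\mathbb R^d$. The configuration $p$ is *generic* if its coordinates are algebraically independent over $\mathbb Q$, as is true for almost every $p$. The agents hold estimates $\hat p$, and $x=p-\hat p$ is the error vector. Its support is unknown.

### B. Distance and Bearing Measurements

We treat distances for every $d\ge2$ and bearings for $d=2,3$. For an edge $ij$, put $a=p[i]-p[j]$. The corresponding block of $\Phi(p)$ is $|a|^2/2$ for distances and $a/|a|$ for bearings. We observe $y=\Phi(p)+\mathbf e$, where the noise $\mathbf e$ is zero until Section V.

The rigidity matrix $R=R(p)$ is the Jacobian of $\Phi$. Thus $(Rv)[ij]=M(a)(v[i]-v[j])$, where
$$M(a)=a^\top\quad\text{or}\quad M(a)=\frac1{|a|}\Big(I-\frac{aa^\top}{|a|^2}\Big),$$
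respectively. The rank $r$ of $M(a)$ is $2$ for spatial bearings and $1$ otherwise. Define
$$\rho=\frac{d(d+2)}{2d+1}\ \text{ if } r=1,\qquad \rho=\frac43\ \text{ if } r=2.$$
Rigidity requires $(d/r)n-O(1)$ edges, and $\rho<d/r$.

## III. BLOCK-SPARSE OPTIMIZATION PROBLEMS

Let $z=Rx$ and $0<q\le1$. We consider the exact problem P0 and the linearized problems P1 and P2 of [1]:

- **P0:** minimize $\|\hat x\|_{2,0}$ subject to $\Phi(\hat p+\hat x)=y$.
- **P1:** minimize $\|\hat x\|_{2,0}$ subject to $R\hat x=z$.
- **P2:** minimize $\|\hat x\|_{2,q}$ subject to $R\hat x=z$.

A problem *recovers $s$ errors* if $x$ is its unique solution whenever $\|x\|_{2,0}\le s$. The next lemma collects standard observations.

**Lemma 1.** *Let $s$ be a positive integer.*

1. *P0 recovers $s$ errors if and only if no $v\ne0$ with $\|v\|_{2,0}\le2s$ satisfies $\Phi(p+v)=\Phi(p)$. The same holds for P1 with the equation $Rv=0$.*
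2. *If P2 recovers $s$ errors, so does P1.*
3. *For bearings, P0 recovers $s$ errors if and only if P1 does. For distances and generic $p$, if P0 does, then so does P1.*
4. *For $d=2$, P1 recovers the same number of errors from bearings as from distances.*

*Proof.* 1) A competing solution $\hat x$ gives $v=\hat x-x$. Conversely, given $v$, let $S$ be half of its support, rounded up, and put $x=-v_S$. Then $x+v$ is feasible and at least as sparse as $x$.

2) If P1 fails, the vectors $x$ and $x+v$ above are both block $s$-sparse and give the same $z$.

3) Equal bearings at $p$ and $p+v$ imply $Rv=0$. Conversely, if $Rv=0$, then $p+tv$ has the same bearings as $p$ for small $t$. For distances, suppose that the columns of $R$ belonging to a set $S$ are dependent. Since $p$ is generic, the map $v_S\mapsto\Phi(p+v_S)$ has constant rank near zero. Its level set through zero therefore has positive dimension.

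4) Rotating every block by $90^\circ$ maps one null space onto the other. ∎

## IV. CONDITIONS FOR RECOVERABILITY

### A. The Necessary Number of Measurements

Define
$$f(S)=r\,\iota(S)-d|S|.$$
If $f(S)<0$, the columns of $R$ belonging to $S$ are dependent. This count is familiar from pinning problems [5]. We ask how sparse a graph can be when $f$ is nonnegative on all small sets, starting from two well-known facts.

**Lemma 2.**

1. *A connected graph with at least $\ell$ vertices and maximum degree at most $\Delta$ can be partitioned into connected parts of between $\ell$ and $\Delta\ell$ vertices.*
2. *For a positive integer $L$, a graph with $n_0\le n$ vertices and more than $n_0+n/L$ edges has a cycle of length $O(L\log n)$.*

*Proof.* 1) Cut edges of a spanning tree as long as both sides keep at least $\ell$ vertices. In a part that cannot be cut, every branch at a centroid has fewer than $\ell$ vertices.

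2) Repeatedly delete a vertex of degree at most one, or a path of $2L$ vertices of degree two. Only the second operation can lower the excess of edges over vertices. It does so by at most one, and at most $n/(2L)$ times, so a non-empty graph remains. This graph either has a cycle component shorter than $2L$, or is a subdivision of a multigraph of minimum degree at least three, with each edge replaced by at most $2L$ edges. Breadth-first search finds a cycle of length $O(\log n)$ in such a multigraph. ∎

The main difficulty comes from sets with $f=0$, since removing one can create others. The next lemma stops this cascade.

**Lemma 3.** *Let $L\ge2$. Suppose that $m\le dn$ and that $f(S)\ge0$ whenever $|S|\le2\sigma$. Then there are an induced subgraph $\mathcal G'$, with $n'$ vertices and $m'$ edges, and a set $X$ of at most $(2d+2)n/L$ of its vertices, such that:*

1. *$m-m'\ge(d/r)(n-n')$;*
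2. *the vertices of $\mathcal G'$ outside $X$ have degree at most $L$;*
3. *$f'(S)\ge1$ for every non-empty $S\subseteq V(\mathcal G')\setminus X$ with $|S|\le\sigma/(1+L^3)$, where $f'$ is computed in $\mathcal G'$.*

*Proof.* Call a set *tight* if it has at most $\sigma$ vertices and $f=0$. If $k$ edges join $A\setminus B$ to $B\setminus A$, then
$$f(A)+f(B)=f(A\cup B)+f(A\cap B)+rk. \tag{1}$$
For tight $A$ and $B$, all three terms on the right vanish. Hence intersections of tight sets are tight, and so are unions of size at most $\sigma$. Every vertex $i$ lying in a tight set thus lies in a smallest one, $C_i$.

Put each vertex in $X_0$ independently with probability $1/L$. Consider the vertices $i$ for which $C_i$ exists and avoids $X_0$. Let $T$ consist of those with $|C_i|\le L^2$, and $X_1$ of the others. Since $(1-1/L)^{L^2}\le1/L$, some outcome has $|X_0|+|X_1|\le2n/L$. Fix it. Let $X_2$ be the set of vertices of degree above $L$, so that $|X_2|\le2dn/L$. Put
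$$\mathcal G'=\mathcal G-T,\qquad X=(X_0\cup X_1\cup X_2)\setminus T.$$
Claim 2 is immediate. Note also that $C_i\subseteq T$ for every $i\in T$.

For claim 1, partition $T$ into classes according to the value of $C_i$. Let $K$ be the class of $i$. The set $C_i\setminus K$ is the union of the sets $C_j$ with $j\in C_i\setminus K$, so it is tight. Consequently, exactly $d|K|/r$ edges meet $K$ and avoid $C_i\setminus K$. An edge $ij$ counted for two classes would join $C_i\setminus C_j$ to $C_j\setminus C_i$, which (1) forbids. Thus $\iota(T)\ge d|T|/r$.

For claim 3, let $A$ be the union of the sets $C_j$ over $j\in N(S)\cap T$. Then $|S\cup A|\le\sigma$ and $A$ is tight, so $f'(S)=f(S\cup A)\ge0$. Equality would make $S\cup A$ a tight set avoiding $X_0$. This would force $S\subseteq T\cup X_1$, a contradiction. ∎

**Theorem 1.** *For every $\varepsilon>0$ there is $C=C(\varepsilon,d)$ with the following property. If $m\le(\rho-\varepsilon)n$, then in every configuration $R$ has a non-zero null vector with at most $C\log n$ non-zero blocks. Hence P1 and P2 recover at most $C\log n$ errors. The same bound holds for P0 with bearings, and for P0 with distances when $p$ is generic.*

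*Proof.* Fix a large integer $L$, and put $2\sigma=C\log n$ with $C$ large in terms of $L$. If there is no such null vector, Lemma 3 applies and gives $m-\rho n\ge m'-\rho n'$. We show that
$$m'-\rho n'\ge-O(n/L),$$
with an implied constant depending only on $d$. For large $L$, this contradicts the hypothesis. All degrees below are taken in $\mathcal G'$.

*Case $r=1$.* Vertices outside $X$ have degree at least $d+1$. Let $Z$ consist of those with degree exactly $d+1$. For $S\subseteq Z$ we have $f'(S)=|S|-m(S)$. Thus $Z$ contains no cycle of length at most $\sigma/(1+L^3)$, and Lemma 2 gives $m(Z)\le|Z|+n/L$. Counting the edges that meet $Z$, and then summing degrees, we obtain
$$m'\ge d|Z|-n/L,\qquad 2m'\ge(d+2)(n'-|X|)-|Z|.$$
Eliminating $|Z|$ yields $(2d+1)m'\ge d(d+2)(n'-|X|)-n/L$, as required.

*Case $r=2$.* Vertices outside $X$ have degree at least two. Let $D$ consist of those with degree two, and $Y$ of the rest. No two vertices of $D$ are adjacent, since such a pair would have $f'=0$.

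For $i\in Y$, let $a_i$ count its neighbors in $D$, and put $w_i=2\deg i-a_i-5$. Let $S\subseteq Y$ be connected with $|S|\le L^2$, and let $S'$ consist of $S$ and its $k\le\sum_Sa_i$ neighbors in $D$. Then
$$1\le f'(S')=\sum_S(2\deg i-2a_i-3)-2m(S)+k\le\sum_Sw_i+2.$$
Hence $\sum_Sw_i\ge-1$.

Give each vertex the charge $3\deg i-8$, for a total of $6m'-8n'$. Every vertex sends one unit to each neighbor in $D$, and every vertex of $X$ also sends one unit to each neighbor in $Y$. Vertices of $D$ now have charge zero, and those of $X$ have charge at least $-8$. A vertex $i\in Y$ has charge
$$w_i+(\deg i-3)+|N(i)\cap X|.$$

By Lemma 2, the components of $\mathcal G'[Y]$ with at least $L$ vertices split into at most $n/L$ connected parts of size at most $L^2$. Their total charge is at least $-n/L$. A smaller component $S$ can have negative charge only if $\sum_Sw_i=-1$, all its degrees equal three, and it has no neighbor in $X$. But the last two conditions give $\sum_Sw_i=2(m(S)-|S|)$, which is even. Therefore $6m'-8n'\ge-8|X|-n/L$.

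The statements about recovery follow from Lemma 1. ∎

### B. $l_2/l_0$ Recoverability in the Exact Model

This subsection concerns distances. A graph is *globally rigid* if, at generic positions, its edge lengths determine all pairwise distances. A *1-extension* deletes an edge and adds a vertex of degree $d+1$ whose neighbors include both ends of that edge. We use the following result: a 1-extension of a globally rigid graph with at least $d+2$ vertices is globally rigid ([13], [14]; see [15, Thm. 1.3]).

**Lemma 4.** *Let $p$ be generic. Let $F$ be a graph on the disjoint union $T\cup A$, with $T\neq\emptyset$ and every edge meeting $T$. Suppose that one of the following holds:*

1. *$F$ is a forest, and every vertex of $T$ has degree at least $d+1$;*
2. *$T$ induces a path with at least two vertices, whose first vertex has $d$ neighbors in $A$, whose last has $d+1$, and whose other vertices have $d-1$.*

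*If $v_A=0$ and the edges of $F$ have the same lengths at $p+v$ as at $p$, then $v_T=0$.*

*Proof.* In both cases $|A|\ge d+1$; in case 1, count the leaves of $F$. So it suffices to show that $F$ together with a clique on $A$ is globally rigid. We induct on $|T|$, the case $T=\emptyset$ being trivial.

If $i\in T$ has at least $d+1$ neighbors in $A$, then its distances to all of $A$ are determined. We may move it into $A$ and drop its edges to $A$ from $F$. This preserves case 1, and two such moves settle case 2 when $|T|=2$.

Otherwise, let $i$ be a leaf of $F[T]$ in case 1, or the first vertex of the path in case 2. It has exactly $d$ neighbors in $A$ and one neighbor $j\in T$. Some neighbor $a\in A$ of $i$ is not adjacent to $j$, either because $F$ is a forest or because $j$ has only $d-1$ neighbors in $A$. Deleting $i$ and adding $ja$ gives a smaller instance of the same case. The reverse operation is a 1-extension. ∎

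Call an edge *violated* by $v$ if its length at $p+v$ differs from its length at $p$.

**Theorem 2.** *Consider distances on any graph, with $p$ generic. If $S$ is a connected component of the support of $v$, then at least*
$$|N(S)|-(d-1)|S|-1 \tag{2}$$
*edges meeting $S$ are violated. Consequently, P0 and P1 recover $s$ errors if every connected set $S$ with $1\le|S|\le2s$ satisfies $|N(S)|\ge(d-1)|S|+2$.*

*Proof.* The edges meeting $S$ contain a spanning tree of $S\cup N(S)$, which has $|S|+|N(S)|-1$ edges. Let $F$ be the forest of its unviolated edges. It suffices to show that $F$ has at most $d|S|$ edges.

Suppose it has more. Repeatedly delete from $F$ a vertex of $S$ of degree at most $d$. The process stops at a non-empty set $T\subseteq S$. Lemma 4 with $A=N(S)$ gives $v_T=0$, a contradiction. The last claim follows from Lemma 1. ∎

### C. $l_2/l_q$ Recoverability and Sharpness of the Threshold

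A graph $H$ *covers* $G$ if there is a surjection of vertex sets that maps the neighbors of each vertex bijectively onto those of its image. The cover is *$N$-fold* if every fiber has $N$ vertices.

A *labeled* graph has a non-zero vector $a_e\in\mathbb R^d$ on each edge, and covers inherit these labels. For $e=ij$, put
$$\operatorname{res}_e(v)=|M(a_e)(v[i]-v[j])|.$$
We first design labels without asking that they come from positions.

**Lemma 5.** *For every $\varepsilon>0$ there are $c_0>0$ and a finite connected labeled graph $G_0$, with at most $\rho+\varepsilon$ edges per vertex and labels spanning $\mathbb R^d$, such that*
$$\sum_e\operatorname{res}_e(v)\ge c_0\|v\| \tag{3}$$
*for every finitely supported $v$ on the universal covering tree of $G_0$. For distances, $G_0$ has an independent set of vertices of degree $d+2$, called hubs. The other vertices have degree $d+1$ and induce disjoint paths with a common number $L$ of vertices.*

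*Proof.* See the appendix. ∎

**Lemma 6.** *For every sufficiently large integer $k$, there are $\delta_1>0$, a finite cover $G_1$ of $G_0$, and points $\bar p[i]$ with $\bar p[i]-\bar p[j]=\pm a_{ij}$ on the edges of $G_1$, such that for every $N$ some $N$-fold cover $H$ of $G_1$ satisfies*
$$m(U)\le(1+1/k)(|U|-1)\qquad\text{for }1\le|U|\le\delta_1N, \tag{4}$$
$$\sum_e\operatorname{res}_e(v)\ge\tfrac12c_0\|v\|\qquad\text{for }\|v\|_{2,0}\le\delta_1N. \tag{5}$$

*Proof.* We use a standard mod-2 cover. Given a labeled graph $(V,E)$, take the vertex set $V\times\{0,1\}^E$. For each edge $e=ij$, join $(i,\xi)$ to $(j,\xi')$ when $\xi$ and $\xi'$ differ exactly at $e$. Placing $(i,\xi)$ at $\sum_e\xi_ea_e$ realizes all labels up to sign.

A cycle in this cover projects to a non-backtracking closed walk that uses every edge an even number of times. So the girth at least doubles. Iterating gives $G_1$ with girth at least $2k+2$. Let $n_1$ be its number of vertices.

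Form a random $N$-fold cover [16] by replacing each edge with an independent uniform perfect matching. Let $1\le u\le\delta_1N$ and $\mu=\lceil(1+1/(2k))u\rceil$. For small $\delta_1$, the probability that some $u$ vertices span at least $\mu$ edges is at most
$$\binom{n_1N}{u}\binom{\lfloor u^2/2\rfloor}{\mu}\Big(\frac2N\Big)^\mu\le\Big[\mathrm e^2n_1\Big(\frac{\mathrm eu}N\Big)^{1/(2k)}\Big]^u\le3^{-u}.$$
Hence some cover $H$ has no such set. This gives (4) for $|U|\ge2k+2$, and smaller sets span forests.

For (5), let $U$ be the support of $v$, and replace each edge of $H[U]$ by $k$ parallel copies. By Nash-Williams' theorem [17], a multigraph splits into $k+1$ forests if every non-empty vertex set $W$ spans at most $(k+1)(|W|-1)$ edges. By (4), we obtain $k+1$ forests on $U$, with each edge of $H[U]$ missing from exactly one.

Fix one forest $F$. Lift each of its components to the universal cover, extend $v$ by zero outside the lifted component, and apply (3). Summing over components gives
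$$c_0\|v\|\le\sum_{e\in E(H)}\operatorname{res}_e(v)+C\sum_{ij\in E(H[U])\setminus F}\big(|v[i]|+|v[j]|\big),$$
where $C$ depends only on $G_0$. Averaged over the forests, the last term is at most $C\Delta_0\|v\|/(k+1)$, where $\Delta_0$ is the maximum degree of $G_0$. This proves (5) for large $k$. ∎

**Theorem 3.** *Let $\varepsilon>0$.*

1. *Suppose that the positions are drawn independently from a density with bounded support. There are $\delta,\gamma,\Delta>0$, independent of $n$, such that the following holds with probability tending to one. Some graph, depending on the positions, has $m\le(\rho+\varepsilon)n$, has maximum degree at most $\Delta$, and satisfies*
$$\|v_S\|\le\tfrac18\|v\|+\gamma\|Rv\|\qquad\text{for all }v\text{ and all }|S|\le\delta n. \tag{6}$$
*On this graph, P2 recovers $\delta n$ errors for every $0<q\le1$.*

2. *There is $\delta=\delta(\varepsilon,d)>0$ such that, for all large $n$, there is a graph with $m\le(\rho+\varepsilon)n$ on which P0 and P1 recover $\delta n$ errors in every generic configuration.*

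*Proof.* It suffices to take $\varepsilon$ small and use $(\rho+O(\varepsilon))n$ edges.

*Construction.* Take $G_1$ from Lemma 6. By continuity there is $\theta>0$ such that (5) persists, with $c_0/4$ in place of $c_0/2$, when each vertex of $H$ is placed within $\theta$ of its point $\bar p[i]$ and the actual edge vectors replace the labels. Since the labels span $\mathbb R^d$, some $d+1$ of the points $\bar p[i]$ are affinely independent. Decrease $\theta$ so that they remain uniformly so under such displacements.

Put $\lambda=\theta/\sqrt d$ and $g_i=\lfloor\bar p[i]/\lambda\rfloor\in\mathbb Z^d$. For $h>0$ and $g\in\mathbb Z^d$, let $\pi(g)$ be the probability of the cube $Q_g=\lambda h(g+[0,1)^d)$, and let $\mu_g=\min_i\pi(g+g_i)$. If $\varphi$ is the density, then
$$\sum_g\mu_g\ge1-\sum_i\|\varphi(\cdot+\lambda hg_i)-\varphi\|_{L^1}\longrightarrow1\qquad(h\to0).$$
Fix $h$ and finitely many $g$ with $\mu_g>0$ whose $\mu_g$ sum to at least $1-\varepsilon$.

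For each such $g$, take a cover $H_g$ from Lemma 6 with $N_g=\lfloor(1-\varepsilon)n\mu_g/n_1\rfloor$. Fill its fiber over $i$ with agents from $Q_{g+g_i}$. The total demand on any cube $Q_{g'}$ is at most $(1-\varepsilon)n\pi(g')$. By the law of large numbers, with probability tending to one all demands can be met by distinct agents.

Call the disjoint union of the $H_g$ the *core*. At most $2\varepsilon n+O(1)$ agents remain. Join each of them to one agent in each of the $d+1$ affinely independent fibers of one fixed $H_g$, spreading these edges evenly. The resulting graph has bounded degrees and $(\rho+O(\varepsilon))n$ edges.

*Proof of (6).* Up to translation and scaling by $h$, each $H_g$ is placed within $\theta$ of $\bar p$. The core's rigidity matrix $R_0$ therefore has bounded blocks, and $\|R_0v\|\ge c\|v\|$ for vectors supported on at most $\delta_2n$ core agents, for some $\delta_2>0$.

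Let $S$ lie in the core, and let $S_j$ be its $j$-neighborhood in the core graph. As long as $|S_j|\le\delta_2n$,
$$c\|v_S\|\le\|R_0v_{S_j}\|\le\|Rv\|+C\|v_{S_{j+1}\setminus S_j}\|.$$
Averaging over $0\le j<\ell$ gives
$$c\|v_S\|\le\|Rv\|+C\|v\|/\ell\qquad\text{if }|S|\le\delta_2n/(\Delta_0+1)^\ell. \tag{7}$$

An agent $i$ outside the core satisfies
$$|v[i]|\le C\sum_{j\in N(i)}\big(|(Rv)[ij]|+|v[j]|\big). \tag{8}$$
Indeed, all edge lengths are bounded above. For distances, the sum in (8) controls $(p[j]-p[j'])^\top v[i]$ for all neighbors $j,j'$, and these differences span $\mathbb R^d$ uniformly. For bearings, it controls the component of $v[i]$ orthogonal to each edge. Every line through $p[i]$ misses some neighbor by a fixed distance, so one such component has norm at least $c|v[i]|$.

For general $S$, use (8) to replace its non-core agents by their neighbors, and apply (7). A large $\ell$, followed by a small $\delta$, gives (6).

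*Recovery by P2.* Let $v\neq0$ be a null vector. Let $S$ index its $\lfloor\delta n\rfloor$ largest blocks, and let $t$ be the smallest norm among them. By (6), $\|v_S\|<\|v_{S^\complement}\|$, so $t>0$ and
$$\sum_S|v[i]|^q\le t^{q-1}\|v_S\|<t^{q-1}\|v_{S^\complement}\|\le\sum_{S^\complement}|v[i]|^q.$$
The outer inequality then holds for every set of size at most $\delta n$. The triangle inequality for $|\cdot|^q$ gives $\|x+v\|_{2,q}>\|x\|_{2,q}$ whenever $\|x\|_{2,0}\le\delta n$. This proves part 1.

*Part 2.* Take a graph constructed above for the uniform density on a cube. For bearings, P1 recovers $\delta n$ errors in one configuration. After each block row is multiplied by the cube of its edge length, the minors of $R$ are integer polynomials in $p$. Those that are non-zero in one configuration are non-zero in every generic one, and Lemma 1 finishes this case.

For distances, put $c_1=1/(2(d+3)L)$ and choose $k\ge(d+4)/c_1$ in Lemma 6. Let $S\subseteq V(H_g)$ be connected, with $|S|\le\delta_1N_g/(d+3)$, and suppose it contains $b$ hubs. Applying (4) to $S$ and to $U=S\cup N(S)$ gives
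$$d|S|+b+1-|S|/k\le\iota(S)\le|U|-1+(d+3)|S|/k.$$
Removing the hubs from $S$ leaves at most $\max\{1,(d+2)b\}$ paths of at most $L$ vertices each. Thus $|S|\le(d+3)L(b+1)$, and so
$$|N(S)|-(d-1)|S|-1\ge c_1|S|. \tag{9}$$
By Theorem 2, a length-preserving $v$ with $\|v\|_{2,0}\le2\delta n$ vanishes on the core when $\delta$ is small. Every other agent has $d+1$ core neighbors, so $v=0$. Lemma 1 completes the proof. ∎

*Remark 1.* Small base graphs already come close to $\rho$. For distances and $L=2$, the graph $G_0$ has $12$ vertices and $20$ edges in the plane, and $16$ vertices and $35$ edges in space.

### D. Recovering Errors at Almost Half of the Agents

We now amplify the fraction $\delta$, in the spirit of [12].

**Theorem 4.** *Consider distances in $\mathbb R^d$ or bearings in $\mathbb R^2$. For every $0<\alpha<1/2$ there is $c>0$ such that, for all large $n$, there is a graph with at most $(d-c)n$ edges on which P0 and P1 recover $\alpha n$ errors in every generic configuration. Its rigidity matrix has nullity at least $cn$.*

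*Proof.* By Lemma 1, it suffices to treat P0 for distances. Take $\delta\le1/2$ from Theorem 3(2) with $\varepsilon=(d-\rho)/2$. Put
$$\beta=(1-2\alpha)/3,\qquad\xi=\beta^2\delta/9,\qquad k=\lceil1/\xi\rceil,$$
and let $K$ be a large integer.

Partition the agents into layers $V_0,\dots,V_k$. Let $|V_0|=\lfloor n/(1+K+\dots+K^k)\rfloor$ and $|V_j|=K^j|V_0|$ for $j<k$, and put the remaining agents in $V_k$. Place the graph of Theorem 3(2) on $V_0$. Make each $V_{j+1}$ a path attached to $V_j$ as in Lemma 4(2). The neighbors of a path vertex in $V_j$ are its *parents*. Each interior vertex chooses its $d-1$ parents uniformly at random, independently of the other vertices.

Layer $j\ge1$ adds $d|V_j|+2$ edges. Hence $m\le dn-\varepsilon|V_0|+2k\le(d-c)n$.

Let $v\ne0$ preserve all lengths. Call an agent *still* if $v[i]=0$, and *moving* otherwise. Let $\zeta_j$ be the fraction of $V_j$ that is still. If all of $V_0$ were still, Lemma 4 would give $v=0$. Hence $\zeta_0\le1-\delta$.

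We claim that the parents can be chosen so that, for all generic $p$ and all such $v$,
$$\zeta_{j+1}\le\zeta_j-\zeta_j^2(1-\zeta_j)/3+2\xi. \tag{10}$$
Write $N=|V_j|$ and $N'=|V_{j+1}|\ge KN$, and let $Z$ be the still part of $V_j$. The still neighbors of a moving agent $i$ lie on the hyperplane bisecting $p[i]$ and $p[i]+v[i]$, so there are at most $d$ of them. Thus at most $dN$ still agents of $V_{j+1}$ have a moving parent.

*Case $d\ge3$.* Let $W(Z)$ count the interior vertices whose parents all lie in $Z$. At most $W(Z)+dN+2$ agents of $V_{j+1}$ are still. For a fixed $Z$ of density $\zeta$,
$$\mathbb E\,W(Z)\le\zeta^2N'\le\big(\zeta-\zeta^2(1-\zeta)/3\big)N'.$$

*Case $d=2$.* Split the interior of the path into disjoint consecutive triples, with at most two vertices left over. A triple is *special* if the parents of its outer vertices lie in $Z$ and the parent of its middle vertex does not.

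A moving agent cannot be the parent of the middle vertices of three triples whose outer vertices are all still. This follows from Lemma 4(1), with $T$ consisting of that agent and the three middle vertices. Therefore all but $2N$ special triples contain a moving agent with a still parent.

Let $W(Z)$ be the number of vertices in triples whose parent lies in $Z$, minus the number of special triples. At most $W(Z)+4N+4$ agents of $V_{j+1}$ are still. For fixed $Z$, we again have $\mathbb E\,W(Z)\le(\zeta-\zeta^2(1-\zeta)/3)N'$.

In both cases, Hoeffding's inequality shows that $W(Z)$ exceeds its mean by $\xi N'$ with probability at most $\exp(-2\xi^2N'/3)$. For large $K$, a union bound over all $2^N$ sets $Z$ gives a choice of parents satisfying (10).

The function $\zeta-\zeta^2(1-\zeta)/3$ is increasing, and it is at most $\zeta-3\xi$ on $[\beta,1-\delta]$. Thus $\zeta_{j+1}\le\max\{\zeta_j,\beta\}-\xi$, which gives $\zeta_k\le\beta$. For large $K$, the earlier layers contain at most $\beta n$ agents. Hence $\|v\|_{2,0}\ge(1-2\beta)n>2\alpha n$, and Lemma 1 applies. ∎

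*Remark 2.* The saving $c$ must vanish as $\alpha\to1/2$. If P1 recovers $s\le n/2$ errors, then averaging $\iota(S)\ge d|S|$ over all sets of size $2s$ gives $m\ge dn(n-1)/(2n-2s-1)$.

## V. ROBUSTNESS GUARANTEES

Both results in this section concern distance measurements.

### A. Measurement Noise, Imperfect Estimates and Linearization Error

Consider a network from Theorem 3(1), and put $b=1/(32\gamma\Delta)$. We analyze a penalized variant of the sequential convex programming method of [1]. Starting from $x_0=0$, let $x_{k+1}$ minimize
$$\|\hat x\|+2\gamma\big\|y-\Phi(\hat p+x_k)-R(\hat p+x_k)(\hat x-x_k)\big\|$$
subject to $\|\hat x\|_{2,\infty}\le b$. Let $\sigma(x)=\min_{|S|\le\delta n}\|x_{S^\complement}\|$, which measures the error outside the worst $\delta n$ agents.

**Theorem 5.** *On such a network, if $\|x\|_{2,\infty}\le b$, then for every noise vector $\mathbf e$ and every $k$,*
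$$\|x_k-x\|\le2^{-k}\|x\|+8\sigma(x)+16\gamma\|\mathbf e\|.$$

*Proof.* Put $u=x_k-x$, $w=x_{k+1}-x$ and $R'=R(p+u)=R+R(u)$. Since $\Phi$ is quadratic, the residual in the objective at $x+w$ equals $\mathbf e'-R'w$, where $\mathbf e'=\mathbf e+\Phi(u)$. From $\|u\|_{2,\infty}\le2b$ we get
$$\|R(u)w\|\le4b\Delta\|w\|,\qquad\|\Phi(u)\|\le2b\Delta\|u\|.$$
Let $S$ attain $\sigma(x)$. The first bound and (6) give $\|w_S\|\le\|w\|/4+\gamma\|R'w\|$. Comparing the objective at $x+w$ with its value at the feasible point $x$ gives
$$\|w\|-2\|w_S\|+2\gamma\|R'w\|\le2\sigma(x)+4\gamma\|\mathbf e'\|.$$
The left side is at least $\|w\|/2$. Therefore $\|w\|\le\|u\|/2+4\sigma(x)+8\gamma\|\mathbf e\|$, and the claim follows by induction. ∎

Neither the admissible error size $b$ nor the noise sensitivity $\gamma$ depends on $n$.

### B. Errors of Unbounded Magnitude

Without noise, large errors can be removed by an analogue of the flipping algorithm of [8]. Consider the graph of Theorem 3(2), whose core has maximum degree $\Delta_0=d+2$, and put $\ell=\lceil6/c_1\rceil$.

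**Algorithm 1 (Local Repair).** Start from $\hat p$. While some connected set of at most $\Delta_0\ell$ core agents can be repositioned so as to reduce the number of violated core edges, reposition it. Then trilaterate the remaining agents from the core.

**Proposition 1.** *There is $\delta'>0$, independent of $n$, such that on this graph Algorithm 1 returns $p$ whenever $p$ is generic, $\mathbf e=0$ and $\|x\|_{2,0}\le\delta'n$. It needs $O(n)$ calls to an exact solver for quadratic systems of bounded size.*

*Proof.* At most $\Delta_0\delta'n$ core edges are violated initially, which bounds the number of moves. So at most $(1+\Delta_0^2\ell)\delta'n$ core agents are ever wrong. For small $\delta'$, (4) and (9) apply throughout.

Suppose that some core agents are wrong, and let $S$ be a connected component of them. By (2) and (9), at least $c_1|S|$ edges meeting $S$ are violated. Partition $S$ by Lemma 2, or leave it whole if $|S|<\ell$. By (4), at most $|S|/k+|S|/\ell\le c_1|S|/3$ edges join different parts.

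If one part is restored to its true position, the only violated edges meeting it lead to other parts. Summed over the parts, these number at most $2c_1|S|/3$. Hence restoring some part is an improving move, and the loop stops only when the core is correct.

There are $O(n)$ candidate sets, and each move requires retesting $O(1)$ of them. Each test examines boundedly many subsets of the incident length equations. ∎

## VI. CONCLUSIONS

Correcting localization errors takes fewer measurements than making a network rigid. We determined the exact edge density at which the number of recoverable errors can pass from logarithmic to linear, for each measurement model of [1]. Suitable graphs attain this threshold in the exact model for generic positions, and by convex optimization in the linearized model for random positions with a density of bounded support.

Two questions remain open: the least density needed for each fixed error fraction $0<\alpha<1/2$, and the corresponding threshold when agents can sense only their nearest neighbors.

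## APPENDIX: PROOF OF LEMMA 5

The vertices of $G_0$ will be partitioned into paths, possibly single vertices, of two kinds: *hubs* and *relays*. Every other edge, called a *link*, joins a hub to a relay, and every part has at least two links. Each link $e$ carries a linear functional $t_e$ of the block of $v$ at its hub end. This structure lifts to the universal cover, where we work from now on.

For a part $X$, let $\partial X$ be its set of links, and let $\operatorname{res}(X)$ be the sum of $\operatorname{res}_e(v)$ over the edges meeting $X$. We will verify that, for every $e\in\partial X$,
$$|t_e|-\sum_{e'\in\partial X\setminus\{e\}}|t_{e'}|+c\,\mathbb I(X\text{ is a hub})\,\|v_X\|\le C\operatorname{res}(X), \tag{11}$$
and that every relay satisfies
$$\|v_X\|\le C\big(\operatorname{res}(X)+\|v_{N(X)}\|\big). \tag{12}$$

These inequalities imply (3). Contracting the parts gives an infinite tree. Orient it toward one of its ends, so that each part has exactly one outgoing link, and sum (11) with $e$ equal to that link. Only finitely many terms are non-zero, and each $|t_e|$ occurs once with each sign. Thus the norm of $v$ on the hubs is at most $C\sum_e\operatorname{res}_e(v)$. Inequality (12) then bounds the relays.

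Both constructions use the following observation. Let $h_j\in\mathbb R^2$ be finitely many pairwise non-parallel unit vectors, and put $\kappa=\max_{j\ne l}|h_j^\top h_l|<1$. For any reals $t_l$, taking the inner product of $\sum_lt_lh_l$ with $h_j$ gives $|t_j|\le\kappa\sum_{l\ne j}|t_l|+|\sum_lt_lh_l|$. Hence
$$|t_j|-\sum_{l\ne j}|t_l|+\frac{1-\kappa}{1+\kappa}\sum_l|t_l|\le2\Big|\sum_lt_lh_l\Big|. \tag{13}$$

*Distances.* Take $d+2$ such vectors $h_k$. The solutions of $\sum_kt_kh_k=0$ form a $d$-dimensional space. Parametrize it as $t_k=g_k^\top u$ with $u\in\mathbb R^d$. The vectors $g_k$ span $\mathbb R^d$. None is zero, since any three of the $h_k$ satisfy a relation with all coefficients non-zero.

Choose invertible matrices $B_0,\dots,B_d$ with sum zero such that $B_1g_k,\dots,B_dg_k$ form a basis for every $k$. Almost every choice of $B_1,\dots,B_d$ works. Then any $d$ of the vectors $B_0g_k,\dots,B_dg_k$ form a basis.

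Take a path with $L\ge2$ vertices, and attach $(d-1)L+2$ leaves so that every path vertex has degree $d+1$. Properly color the edges of this tree with $0,\dots,d$. Take $d+2$ copies of the tree, and identify all copies of each leaf. The identified leaves are the hubs, and the paths are the relays. The ratio of edges to vertices is
$$\frac{(d+2)(dL+1)}{(2d+1)L+2}\longrightarrow\rho\qquad(L\to\infty).$$
Label an edge of color $j$ in copy $k$ by $B_jg_k$. For a link $e$ with hub end $i$, put $t_e=a_e^\top v[i]$.

At a hub $i$ whose edges have color $j$, the link values are $t_k=g_k^\top B_j^\top v[i]$. Thus $\sum_kt_kh_k=0$ and $\sum_k|t_k|\ge c|v[i]|$, so (13) gives (11).

On a relay $w_1,\dots,w_L$, the labels at each vertex sum to zero. Therefore
$$\sum_{i=1}^L(-1)^i\sum_{e\ni w_i}a_e^\top v[w_i]=0.$$
A path edge contributes a term of absolute value $\operatorname{res}_e(v)$. A link contributes $\pm t_e$, up to an error of $\operatorname{res}_e(v)$. Hence $|\sum_{e\in\partial X}\pm t_e|\le\operatorname{res}(X)$, which gives (11). Each $w_i$ has at least $d$ edges leading to hubs or to $w_{i-1}$, and their labels span $\mathbb R^d$. Induction along the path gives (12).

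*Planar bearings.* Let $J$ be the rotation by $90^\circ$, and replace each label $a$ above by $Ja/|a|^2$. The bearing residuals then equal the distance residuals.

*Spatial bearings.* Let $L\ge3$ be odd, and let $h_1,\dots,h_L$ be the $L$-th roots of unity, viewed in $\mathbb R^2$. Add unit vectors $h_{L+1},\dots,h_{L+4}$ so that all are pairwise non-parallel. Put $\alpha_i=h_1+\dots+h_i$, so that $\alpha_0=\alpha_L=0$.

The hubs are two copies of a path $w_1,\dots,w_L$, with $w_iw_{i+1}$ labeled by $(\alpha_i,1)$. On a hub $X$, write $v[w_i]=(u_i,t_i)\in\mathbb R^2\times\mathbb R$. Define four further functionals by
$$-u_1=t_{L+1}h_{L+1}+t_{L+2}h_{L+2},\qquad u_L=t_{L+3}h_{L+3}+t_{L+4}h_{L+4}.$$
Each $t_j$ has the form $\nu_j^\top v[w]$ for a path vertex $w$ and some $\nu_j\ne0$. For each $j$, add a one-vertex relay joined to both copies of $w$. Give its two links the functional $t_j$, and labels that span $\nu_j^\perp$. The ratio of edges to vertices is $(4L+6)/(3L+4)\to4/3$.

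At a relay $X$, both labels are orthogonal to $\nu_j$, so the two link values differ by at most $C\operatorname{res}(X)$. This gives (11). The two labels are not parallel, which gives (12).

On a hub $X$, put $\omega_i=u_{i+1}-u_i-(t_{i+1}-t_i)\alpha_i$. This is a linear function of $v[w_{i+1}]-v[w_i]$ that vanishes on the label, so $|\omega_i|\le C\operatorname{res}(X)$. Summation by parts gives
$$\sum_{i=1}^{L-1}\omega_i=\sum_{j=1}^{L+4}t_jh_j.$$
Moreover, the $t_j$ and $\omega_i$ determine $v_X$ linearly, so $\|v_X\|\le C(\sum_j|t_j|+\operatorname{res}(X))$. Combining these two facts with (13) gives (11). ∎
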